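# Sharp Stability Bounds for Space-Time Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the output of a *space-time graph neural network (ST-GNN)* with integral Lipschitz filters can change when its graph is perturbed and its timeline is warped. For a graph with $N$ nodes, a relative graph perturbation of size $\epsilon_s$ and a smooth warp of size $\epsilon_\tau$, the known bound has order $\epsilon_s\sqrt N+\epsilon_\tau$. We lower it to $\epsilon_s\ln N+\epsilon_\tau^{3/2}$, with explicit constants and remainder. For diffusion filters on graph Laplacians, we also find the optimal coefficient of $\ln N$. We then remove all smoothness and decay assumptions on the warp: an arbitrary clock-rate error of at most $\eta$ changes the output by $\mathcal O(\eta\ln(1/\eta))$. Worst-case examples show that none of the three rates can be improved.

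## 1 Introduction

Graph neural networks (GNNs) are seldom executed on exactly the graph they were trained on. When the data vary in time, the clock may change between training and execution as well. Stability bounds quantify the cost of these mismatches.

Hadou, Kanatsoulis and Ribeiro (2022) introduced ST-GNNs and proved such a bound. Their main theorem considers $L$ layers of filters with integral Lipschitz constant $C$, and bounds the change in the output by

$$2CL\epsilon_s\big(1+\delta\sqrt N\big)+CL\kappa\epsilon_\tau+\mathcal O(\epsilon^2).\tag{1}$$

Here $\delta\le8$ measures eigenvector misalignment, $\kappa$ is a constant of the warp, and $\epsilon=\max\{\epsilon_s,\epsilon_\tau\}$. The factor $\sqrt N$ goes back to Gama et al. (2020), and it makes the guarantee weak on large graphs. The warp must also be smooth and must die out, which excludes persistent jitter. This raises a question. *What are the true worst-case rates at which graph and time perturbations affect an ST-GNN?*

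We make two contributions. The first is a stronger stability theorem. Under the hypotheses of (1), it replaces $\delta\sqrt N$ with $\min\{\delta,1\}\min\{\sqrt N,\,8(1+\ln N)\}$ and $\epsilon_\tau$ with $\epsilon_\tau^{3/2}$. For diffusion filters on Laplacians, the logarithmic factor becomes $\frac2\pi\ln N+6$. The theorem also covers warps that are merely Lipschitz. The second contribution is a set of matching lower bounds.

Section 2 reviews earlier work and Section 3 recalls the architecture. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

Notation: Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or operator norm, $\odot$ is the entrywise product, and $j^2=-1$. Fourier transforms are normalized by $x(\tau)=\int\tilde x(\omega)e^{j\omega\tau}d\omega$. We write $g[x,y]=(g(x)-g(y))/(x-y)$.

## 2 Related Work

**Stability to Graph Perturbations.** The constant $2C(1+\delta\sqrt N)$ of Gama et al. (2020) is, to our knowledge, the best published one for integral Lipschitz filters under general relative perturbations. It remains in use in recent work (Schmidt and Mateos, 2026). Related space-time results treat product graphs (Sabbaqi and Isufi, 2022) and random edge losses (Hadou et al., 2023). Dimension-free bounds are known in terms of stronger filter norms, such as weighted sums of coefficients (Levie et al., 2019; Krishnagopal, 2026). Maskey et al. (2021) apply operator Lipschitz theory to transferability. We show that no dimension-free constant exists in terms of $C$ alone.

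**Stability to Warping.** Mallat (2012) proved that scattering networks are stable to $C^2$ deformations. Nicola and Trapasso (2022) extended this to $C^{1+\alpha}$, and to Lipschitz deformations with a loss that depends on the bandwidth of the input. For responses that are bounded and holomorphic in a double sector around the frequency axis, a bound linear in $\eta$ follows from Coifman et al. (1982) and Axelsson et al. (2006). Integral Lipschitz responses have only one controlled derivative. At that regularity, Frank (2026, Theorem 5) showed that the commutator of Lipschitz functions of time and frequency can be unbounded. Our $\eta\ln(1/\eta)$ law gives the exact size of the corresponding loss for warped filters.

**Functions of Perturbed Operators.** Under additive perturbations, Lipschitz functions of Hermitian matrices lose at most a factor of order $\ln N$ (Nazarov and Peller, 2009; Aleksandrov and Peller, 2011). Aleksandrov and Peller (2024) study relatively bounded perturbations. Our Lemma 1 adapts the argument of Nazarov and Peller, with explicit constants, to a class of matrices that covers relative perturbations. The dyadic smoothing in Appendix B follows an idea of Aleksandrov and Peller (2010). Our lower bounds use triangular truncation (Kwapień and Pełczyński, 1970; Mathias, 1993) and the $L^1$ growth of sums of Riesz products (Bonami et al., 2020). We prove the versions of these facts that we need.

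## 3 Space-Time Graph Neural Networks

A time-varying graph signal is an element $\mathcal X$ of $\mathbb C^N\otimes L^2(\mathbb R)$, with norm $\|\mathcal X\|_F$. The graph shift operator (GSO) is a real symmetric matrix $\mathbf S=\sum_i\lambda_i\mathbf v_i\mathbf v_i^T$. The time shift operator (TSO) is $\mathcal L=\partial/\partial\tau$. We put $D=-j\mathcal L$, so that $g(D)$ multiplies $\tilde x(\omega)$ by $g(\omega)$.

### 3.1 Space-Time Graph Filters

The filters of Hadou et al. (2022) diffuse a signal over the graph while delaying it. The filter and its frequency response are

$$\mathbf H(\mathbf S,\mathcal L)=\int_0^\infty e^{-t\mathbf S}\otimes e^{-t\mathcal L}\,h(dt),\qquad \tilde h(\lambda,\omega)=\int_0^\infty e^{-t(\lambda+j\omega)}\,h(dt).\tag{2}$$

We call (2) a *diffusion filter* when $h$ is a finite real measure on $[0,\infty)$. More generally, any response that is bounded and measurable in $\omega$ defines a filter

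$$\mathbf H(\mathbf S,\mathcal L)=\sum_{i=1}^N\mathbf v_i\mathbf v_i^T\otimes\tilde h(\lambda_i,D).\tag{3}$$

Responses that do not depend on $\omega$ give ordinary graph filters.

### 3.2 Architecture

An ST-GNN with $L$ layers and one feature per layer computes

$$\mathcal X_\ell=\sigma\big(\mathbf H_\ell(\mathbf S,\mathcal L)\mathcal X_{\ell-1}\big),\qquad \mathbf\Phi(\mathcal X_0;\mathbf S,\mathcal L)=\mathcal X_L.$$

The activation $\sigma$ acts pointwise. It satisfies $\sigma(0)=0$, as it must if the outputs are to be square integrable.

## 4 Stability to Perturbations

### 4.1 Perturbation Models

We keep both models of Hadou et al. (2022). The graph perturbation is

$$\mathbf P_0^T\hat{\mathbf S}\mathbf P_0=\mathbf S+\mathbf{SE}+\mathbf{ES},\qquad \|\mathbf E\|\le\epsilon_s,\tag{4}$$

where $\mathbf P_0$ is a permutation matrix and $\mathbf E$ is real symmetric. If $\mathbf U$ and $\mathbf V$ are eigenvector matrices of $\mathbf E$ and $\mathbf S$, the misalignment in (1) is $\delta=(1+\|\mathbf U-\mathbf V\|)^2-1$. We use a smaller quantity.

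**Definition 1 (Noncommuting Fraction).** Let $\delta_*$ be the minimum of $\|\mathbf E-\mathbf E_0\|/\epsilon_s$ over all Hermitian $\mathbf E_0$ that commute with $\mathbf S$ and satisfy $\|\mathbf E_0\|\le\epsilon_s$.

The choice $\mathbf E_0=\mathbf 0$ gives $\delta_*\le1$. The choice $\mathbf E_0=\mathbf V\mathbf U^H\mathbf E\mathbf U\mathbf V^H$ gives $\delta_*\le2\|\mathbf U-\mathbf V\|\le\delta$.

The time perturbation is $\hat{\mathcal L}=(1+\xi(\tau))\mathcal L$, where the real function $\xi$ is the clock-rate error. For $\|\xi\|_\infty\le\eta<1$, set

$$\phi(\tau)=\int_0^\tau\frac{dt}{1+\xi(t)},\qquad Wx=x\circ\phi.$$

The chain rule gives $\hat{\mathcal L}=W\mathcal LW^{-1}$. Substituting $\hat{\mathcal L}$ into (2) therefore yields

$$\mathbf H(\mathbf S,\hat{\mathcal L})=W\,\mathbf H(\mathbf S,\mathcal L)\,W^{-1},\tag{5}$$

and the same formula defines the warped version of (3). A change of variables shows that

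$$\|W\|\le(1+\eta)^{1/2},\qquad\|W^{-1}\|\le(1-\eta)^{-1/2}.\tag{6}$$

The bound (1) assumes that $\|\xi\|_2\le\kappa\epsilon_\tau$ and that $\|\xi^{(m)}\|_2=\mathcal O(\epsilon_\tau^{m+1})$ for all $m$. When comparing with it, we need only

$$\|\xi\|_2\le\kappa\epsilon_\tau,\qquad\|\xi'\|_2\le\kappa_1\epsilon_\tau^2.\tag{7}$$

### 4.2 Joint Operator Distance

**Definition 2 (Distance Modulo Permutation and Translation).** For two maps $\mathbf\Psi$ and $\hat{\mathbf\Psi}$ on signals, let

$$\|\mathbf\Psi-\hat{\mathbf\Psi}\|_{\mathcal P,\mathcal T}=\min_{\mathbf P}\ \inf_{s\in\mathbb R}\ \sup_{\|\mathcal X\|_F=1}\big\|\mathbf\Psi(\mathcal X)-e^{-s\mathcal L}\mathbf P^T\hat{\mathbf\Psi}(\mathbf P\mathcal X)\big\|_F,$$

where $\mathbf P$ ranges over permutation matrices.

This is the distance used in (1). Our upper bounds hold with $\mathbf P=\mathbf P_0$ and $s=0$. Our lower bounds account for every $\mathbf P$ and $s$.

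### 4.3 Stability Properties of Space-Time Graph Filters

**Definition 3 (Integral Lipschitz Filters).** A filter is integral Lipschitz on an interval $J$ with constant $C$ if, for all $\mathbf w_1,\mathbf w_2\in J\times\mathbb R$,

$$\|\mathbf w_1+\mathbf w_2\|\,\big|\tilde h(\mathbf w_1)-\tilde h(\mathbf w_2)\big|\le2C\,\|\mathbf w_1-\mathbf w_2\|.\tag{8}$$

The definition of Hadou et al. (2022) is the case $J=\mathbb R$. We only require the condition on an interval around the spectra. Put

$$\Gamma_N=\min\big\{\sqrt N,\ 8(1+\ln N)\big\},\qquad \Gamma_N^+=\min\Big\{\sqrt N,\ \tfrac2\pi\ln N+6\Big\}.$$

**Proposition 1 (Stability to Graph Perturbations).** *Suppose that*

- (A1) *the GSOs satisfy (4) with $\epsilon_s\le1/2$;*
- (A2) *the interval $J$ contains the spectra of $\hat{\mathbf S}$ and $(1\pm2\epsilon_s)\mathbf S$;*
- (A3) *the filter is integral Lipschitz on $J$ with constant $C$, and $\tilde h(\cdot,\omega)$ is $\Lambda$-Lipschitz on $J$ for every $\omega$.*

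*Then $\|\mathbf H(\mathbf S,\mathcal L)-\mathbf P_0^T\mathbf H(\hat{\mathbf S},\mathcal L)\mathbf P_0\|\le\Delta_s$, where*

$$\Delta_s=2C\epsilon_s\big(1+\delta_*\Gamma_N\big)+4\big(C+\delta_*\Gamma_N\Lambda\|\mathbf S\|\big)\epsilon_s^2.\tag{9}$$

*For a diffusion filter with $J=[0,\infty)$, the first $\Gamma_N$ in (9) may be replaced by $\Gamma_N^+$.*

The first-order term is never larger than the one in (1). For $N=10^4$, the quantity $\delta\sqrt N$ can reach $800$, whereas $\delta_*\Gamma_N^+<12$. The constant $\Lambda$ enters only the remainder. By (8), it is finite as soon as the response is Lipschitz near the origin. This holds for the analytic responses used to obtain the remainder in (1).

**Remark 1.** A nonconstant finite-impulse response (FIR) filter is periodic in $\omega$, so it cannot satisfy (8). This restriction applies to (1) as well. The proof of (9), however, uses (8) only through the inequality $|\mu+\lambda|\,|\tilde h(\mu,\omega)-\tilde h(\lambda,\omega)|\le2C|\mu-\lambda|$. Hence (9) also covers FIR filters on bounded intervals $J$, and it improves the bound of Gama et al. (2020, Theorem 2) for ordinary graph filters.

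**Proposition 2 (Stability to Time Perturbations).** *There is an absolute constant $K$ with the following property. Suppose that*

- (A1) *$\hat{\mathcal L}=(1+\xi)\mathcal L$, where $\xi$ is measurable and $\|\xi\|_\infty\le\eta\le1/10$;*
- (A2) *the filter is integral Lipschitz with constant $C$ on an interval containing the spectrum of $\mathbf S$.*

*Then $\|\mathbf H(\mathbf S,\mathcal L)-\mathbf H(\mathbf S,\hat{\mathcal L})\|\le\Delta_\tau$, where*

$$\Delta_\tau=C\min\Big\{4\sqrt{\|\xi\|_2\|\xi'\|_2},\ \ K\eta\ln\frac1\eta\Big\}.\tag{10}$$

*The first entry is read as $+\infty$ unless $\xi$ and its weak derivative $\xi'$ belong to $L^2$.*

There is no remainder in (10). Under (7), the first entry gives $\Delta_\tau\le4C\sqrt{\kappa\kappa_1}\,\epsilon_\tau^{3/2}$. In that case (A1) is automatic for small $\epsilon_\tau$, because $\|\xi\|_\infty^2\le\|\xi\|_2\|\xi'\|_2$. The second entry allows clock errors that jump and persist forever.

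**Theorem 1 (Space-Time Graph Filter Stability).** *If the hypotheses of both propositions hold, then*

$$\|\mathbf H(\mathbf S,\mathcal L)-\mathbf H(\hat{\mathbf S},\hat{\mathcal L})\|_{\mathcal P,\mathcal T}\le\Delta_s+\Delta_\tau.$$

### 4.4 Stability Properties of Space-Time Graph Neural Networks

Write $\mathfrak D=\|\mathbf\Phi(\cdot\,;\mathbf S,\mathcal L)-\mathbf\Phi(\cdot\,;\hat{\mathbf S},\hat{\mathcal L})\|_{\mathcal P,\mathcal T}$. Our main result is the following.

**Theorem 2 (ST-GNN Stability).** *Consider an ST-GNN with $L$ layers. Suppose that*

- (A1) *every filter satisfies (A3) of Proposition 1 and $\|\mathbf H_\ell(\mathbf S,\mathcal L)\|\le1$;*
- (A2) *the activation is $1$-Lipschitz;*
- (A3) *the GSOs satisfy (A1) and (A2) of Proposition 1, and the TSOs satisfy (A1) of Proposition 2.*

*Let $B=\max\{1,\max_\ell\|\mathbf H_\ell(\hat{\mathbf S},\mathcal L)\|\}$. Then $B\le1+\Delta_s$, and*

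$$\mathfrak D\le LB^{L-1}\Big(\Delta_s+\tfrac{10}9\Delta_\tau\Big).\tag{11}$$

*In particular, if the warp satisfies (7), then*

$$\mathfrak D\le2CL\epsilon_s\big(1+\delta_*\Gamma_N\big)+5CL\sqrt{\kappa\kappa_1}\,\epsilon_\tau^{3/2}+\mathcal O(\epsilon^2).\tag{12}$$

*For diffusion filters with $J=[0,\infty)$, the bound (12) holds with $\Gamma_N^+$ in place of $\Gamma_N$.*

Thus (12) improves both terms of (1). If $|\tilde h_\ell|\le1$ on $J\times\mathbb R$, then $B=1$ and (11) is linear in the depth. This is so even though a warped filter can have norm above one. The reason is that warping commutes with the activation, so the amplification in (6) is paid only once.

## 5 Worst-Case Examples

We now show that each of the three rates in Theorem 2 is attained. A graph Laplacian here has nonnegative edge weights.

**Theorem 3 (Optimality).** *Let $C>0$ and $L\ge1$ satisfy $CL\le1/2$. In each case below, the network has the identity activation and $L$ copies of one filter. This filter satisfies $|\tilde h|\le1$ and (A3) of Proposition 1 on $J=[0,\infty)$.*

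**(a)** *Let $N\ge3$, $0<d\le1$ and $\xi=0$. There are a graph Laplacian $\mathbf S$, a diffusion filter and a symmetric matrix $\mathbf E_*$ of norm one with the following properties. For $\mathbf E=\epsilon_s\mathbf E_*$, we have $\delta_*=d$ and $\delta\le3d$. The matrix $\hat{\mathbf S}$ is a graph Laplacian for small $\epsilon_s$, and*

$$\liminf_{\epsilon_s\to0}\frac{\mathfrak D}{\epsilon_s}\ge2CL(1-CL)\,\delta_*\,\frac2\pi\ln\Big\lfloor\frac{N-1}2\Big\rfloor.$$

**(b)** *Let $\hat{\mathbf S}=\mathbf S$ be any graph Laplacian, and let $\kappa>0$. There are a fixed diffusion filter and smooth warps, with $\|\xi\|_2\le\kappa\epsilon_\tau$ and $\|\xi^{(m)}\|_2=\mathcal O(\epsilon_\tau^{m+1})$ for every $m$, such that*

$$\liminf_{\epsilon_\tau\to0}\frac{\mathfrak D}{\epsilon_\tau^{3/2}}\ge\frac{CL}{12}.$$

**(c)** *Let $\hat{\mathbf S}=\mathbf S$ be any graph Laplacian. There are absolute constants $c,\eta_0>0$ such that, for each $0<\eta\le\eta_0$, some filter and some warp with $\|\xi\|_\infty\le\eta$ give*

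$$\mathfrak D\ge c\,CL\,\eta\ln(1/\eta).$$

For fixed $d$, the ratio of the lower bound in (a) to $2CL(1+\delta_*\Gamma_N^+)$ tends to one as $N\to\infty$ and $CL\to0$. The coefficient $2/\pi$ is therefore optimal. The graphs in (a) have edge weights on many scales, so better bounds may hold for restricted families of graphs. The filter in (b) is a moving average mixed with the identity. The filter in (c) has the general form (3).

## 6 Conclusions

For ST-GNNs with integral Lipschitz filters, the worst-case rates are $\epsilon_s\ln N$ for relative graph perturbations, $\epsilon_\tau^{3/2}$ for the smooth warps of Hadou et al. (2022), and $\eta\ln(1/\eta)$ for arbitrary clock-rate errors. Two finer questions remain. For general responses, we have located the best coefficient of $\ln N$ only between $2/\pi$ and $8$. We also do not know whether the factor $\ln(1/\eta)$ is needed for diffusion filters.

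## Appendix A: Proof of Proposition 1

The Schur multiplier norm of a matrix is $\|\mathbf M\|_m=\max_{\|\mathbf X\|\le1}\|\mathbf M\odot\mathbf X\|$. It is submultiplicative under $\odot$. We say that a kernel $k(x,y)$ *factors with constant $A$* if, for some positive measure $\varrho$,

$$k(x,y)=\int a_t(x)b_t(y)\,\varrho(dt),\qquad \sup_x\|a_\cdot(x)\|_{L^2(\varrho)}\ \sup_y\|b_\cdot(y)\|_{L^2(\varrho)}\le A.$$

By the Cauchy–Schwarz inequality, every matrix $[k(x_i,y_l)]$ then has Schur multiplier norm at most $A$.

### A.1 General Filters

The first lemma follows the method of Nazarov and Peller (2009, Theorem 2.6).

**Lemma 1.** *Let $x_1,\dots,x_N$ and $y_1,\dots,y_N$ be real, with $x_i\ne y_k$ for all $i,k$. Suppose that $|M_{ik}|\le1$ and that the matrix $Z_{ik}=(x_i-y_k)M_{ik}$ has rank at most $r$, where $r\ge1$. Then*

$$\|\mathbf M\|_m\le\min\{\sqrt N,\ 4\sqrt r\,(1+\ln N)\}.$$

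*Proof.* Sort both sequences increasingly and fix unit vectors $\mathbf u,\mathbf v$. Let $s_1\ge\dots\ge s_N$ be the singular values of $[\bar u_iM_{ik}v_k]$. Trace duality gives $|\mathbf u^H(\mathbf M\odot\mathbf X)\mathbf v|\le\|\mathbf X\|\sum_ks_k$. Since $\sum_ks_k^2\le1$, the bound $\sqrt N$ follows.

Put $t_m=\sum_{k>m}s_k^2$. We claim that

$$t_{2rn}\le8/n\qquad(n\ge1).\tag{13}$$

Split $[0,1)$ into consecutive intervals of lengths $|u_i|^2$, and let $i(p)$ be the index of the interval containing $p$. Define $k(q)$ from $\mathbf v$ in the same way. The integral operator on $L^2[0,1)$ with kernel $M(p,q)=M_{i(p)k(q)}$ has the same nonzero singular values $s_k$. Set $x(p)=x_{i(p)}$, $y(q)=y_{k(q)}$ and $Z(p,q)=Z_{i(p)k(q)}$.

Divide $[0,1)$ into $n$ equal cells $Q_1,\dots,Q_n$. Let $I_a$ and $I'_b$ be the convex hulls of $x(Q_a)$ and $y(Q_b)$, with midpoints $c_a$ and $c'_b$. The intervals $I_a$ have disjoint interiors because $x$ is monotone, and so do the $I'_b$. On $Q_a\times Q_b$, define

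$$A(p,q)=\begin{cases}Z(p,q)/(x(p)-c'_b),&|I_a|\ge|I'_b|\text{ and }x(p)\notin I'_b,\\ Z(p,q)/(c_a-y(q)),&|I_a|<|I'_b|\text{ and }y(q)\notin I_a,\\0,&\text{otherwise.}\end{cases}$$

For each $b$, the first case is $Z$ multiplied by a function of $p$ and by $1_{Q_b}(q)$, so it has rank at most $r$. The same holds for the second case and each $a$. Thus $A$ has rank at most $2rn$.

Fix $b$ and consider the cells with $|I_a|\ge|I'_b|$. In the first case above, $M-A=M\,(y-c'_b)/(x-c'_b)$. If $|I'_b|=0$, this case always applies because $x\ne y$, and the error is zero. If $|I'_b|>0$, then throughout these cells

$$|M-A|\le\min\Big\{1,\frac{|I'_b|}{2|x(p)-c'_b|}\Big\}.$$

At most one of these intervals $I_a$ contains $c'_b$ in its interior. Number the others on each side outwards by $m=0,1,\dots$. The $m$th is at distance at least $m|I'_b|$ from $c'_b$. These cells therefore contribute at most

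$$\frac1{n^2}\Big(1+2\Big(1+\sum_{m\ge1}\frac1{4m^2}\Big)\Big)<\frac4{n^2}$$

to $\iint|M-A|^2$. The cells with a fixed $a$ and $|I_a|<|I'_b|$ obey the same bound. Hence $\iint|M-A|^2\le8/n$, and the Eckart–Young theorem gives (13).

Let $H_N=\sum_{k\le N}1/k\le1+\ln N$. Since $t_m$ is nonincreasing and at most one,

$$\sum_kks_k^2=\sum_{m=0}^{N-1}t_m\le2r\sum_{n=0}^Nt_{2rn}\le2r\Big(2+\sum_{n=2}^N\frac8n\Big)\le16rH_N.$$

By Cauchy–Schwarz, $\sum_ks_k\le H_N^{1/2}(16rH_N)^{1/2}=4\sqrt r\,H_N$. ∎

*Proof of (9).* Relabel the nodes so that $\mathbf P_0=\mathbf I$. By Plancherel's theorem, it suffices to bound $\|g(\hat{\mathbf S})-g(\mathbf S)\|$ for $g=\tilde h(\cdot,\omega)$, uniformly in $\omega$.

We first show that Hermitian matrices $\mathbf A,\mathbf A'$ with spectra in $J$ satisfy, for every $\mathbf X$,

$$\|g(\mathbf A)-g(\mathbf A')\|\le2C\Gamma_N\|\mathbf X\|+\Lambda\Gamma_N\|\mathbf R\|,\qquad \mathbf R=\mathbf A-\mathbf A'-\mathbf{AX}-\mathbf{XA}'.\tag{14}$$

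This is trivial if $J$ is a point. Otherwise, by continuity, we may assume that the eigenvalues $\mu_i$ of $\mathbf A$ and $\lambda_k$ of $\mathbf A'$ are all distinct and interior to $J$. Express matrices in the eigenbasis of $\mathbf A$ on the left and that of $\mathbf A'$ on the right. Then

$$[g(\mathbf A)-g(\mathbf A')]_{ik}=g[\mu_i,\lambda_k]\,[\mathbf A-\mathbf A']_{ik}=M_{ik}X_{ik}+g[\mu_i,\lambda_k]R_{ik},$$

where

$$M_{ik}=(\mu_i+\lambda_k)\,g[\mu_i,\lambda_k].\tag{15}$$

By (8), $|M_{ik}|\le2C$. The matrix $(\mu_i-\lambda_k)M_{ik}=(\mu_i+\lambda_k)(g(\mu_i)-g(\lambda_k))$ has rank at most four. Similarly, $|g[\mu_i,\lambda_k]|\le\Lambda$, and $[g(\mu_i)-g(\lambda_k)]$ has rank at most two. Two applications of Lemma 1 prove (14).

Now take the minimizer $\mathbf E_0$ in Definition 1, and put $\mathbf E_1=\mathbf E-\mathbf E_0$ and $\mathbf S'=\mathbf S+2\mathbf{SE}_0$. The matrices $\mathbf S$ and $\mathbf S'$ share an eigenbasis. Corresponding eigenvalues have the form $\lambda$ and $(1+2m)\lambda$ with $|m|\le\epsilon_s$, and both lie in $J$. Thus (8) gives

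$$\|g(\mathbf S')-g(\mathbf S)\|\le\frac{2C\epsilon_s}{1-\epsilon_s}\le2C\epsilon_s+4C\epsilon_s^2.$$

Next apply (14) with $\mathbf A=\hat{\mathbf S}$, $\mathbf A'=\mathbf S'$ and $\mathbf X=\mathbf E_1$, which has norm $\delta_*\epsilon_s$. Since $\hat{\mathbf S}-\mathbf S'=\mathbf{SE}_1+\mathbf E_1\mathbf S$, we have

$$\mathbf R=(\mathbf S-\hat{\mathbf S})\mathbf E_1+\mathbf E_1(\mathbf S-\mathbf S'),\qquad\|\mathbf R\|\le4\delta_*\|\mathbf S\|\epsilon_s^2.$$

Adding the two estimates proves (9). ∎

### A.2 Diffusion Filters

Let $\mathbf\Sigma_n$ be the $n\times n$ matrix with entries $1$ for $i\ge k$ and $-1$ for $i<k$. The next lemma is classical; see Mathias (1993).

**Lemma 2.** *Put $\gamma_n=\frac1n\sum_{k=1}^n\csc\frac{(2k-1)\pi}{2n}$. Then $\mathbf\Sigma_n$ factors with constant $\gamma_n$, and some real orthogonal $\mathbf Q$ satisfies $\|\mathbf\Sigma_n\odot\mathbf Q\|\ge\gamma_n$. Moreover, $\frac2\pi\ln n\le\gamma_n\le\frac2\pi\ln n+\sqrt2$.*

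*Proof.* We have $\mathbf\Sigma_n=\sum_{m=0}^{n-1}\mathbf T^m$, where $\mathbf T\mathbf e_k=\mathbf e_{k+1}$ for $k<n$ and $\mathbf T\mathbf e_n=-\mathbf e_1$. The eigenvalues of $\mathbf\Sigma_n$ are thus $2/(1-\zeta)$ with $\zeta^n=-1$, and their moduli sum to $n\gamma_n$. Its orthonormal eigenvectors have entries of modulus $n^{-1/2}$, so the spectral decomposition is the required factorization. If $\mathbf Q$ is the orthogonal polar factor of $\mathbf\Sigma_n$, then $\mathbf 1^T(\mathbf\Sigma_n\odot\mathbf Q)\mathbf 1=\operatorname{tr}(\mathbf\Sigma_n^T\mathbf Q)=n\gamma_n$.

Symmetry and $\csc x\ge1/x$ give $\gamma_n\ge\frac4\pi\sum_{k\le n/2}\frac1{2k-1}\ge\frac2\pi\ln n$. For the upper bound, note that $\gamma_1=1$ and let $n\ge2$. The two end terms contribute at most $\sqrt2$. By convexity, the others contribute at most $\frac1\pi\int_{\pi/n}^{\pi-\pi/n}\csc x\,dx=\frac2\pi\ln\cot\frac\pi{2n}\le\frac2\pi\ln n$. ∎

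To finish Proposition 1, it suffices to show that (15) satisfies

$$\|\mathbf M\|_m\le2C(1+\gamma_N+\pi)\tag{16}$$

for positive $\mu_i$ and $\lambda_k$, because $1+\sqrt2+\pi<6$.

Write $g(\lambda)=f(\lambda+j\omega)$, where $f$ is the Laplace transform of $h$. The function $f$ is holomorphic for $\operatorname{Re}z>0$, continuous up to the boundary, and real on the positive axis. Taking $\mathbf w_2=\mathbf 0$ in (8) gives $|f(z)-f(0)|\le2C$, and letting $\mathbf w_2\to\mathbf w_1$ gives $|zf'(z)|\le C$. We decompose

$$(\mu+\lambda)g[\mu,\lambda]=2\sqrt{\mu\lambda}\,g[\mu,\lambda]+\Theta(\mu,\lambda)\big(g(\mu)-g(\lambda)\big),$$

where

$$\Theta(\mu,\lambda)=\frac{\sqrt\mu-\sqrt\lambda}{\sqrt\mu+\sqrt\lambda}=\tanh\frac{\ln\mu-\ln\lambda}4.$$

*The first term.* Cauchy's formula in the half-plane gives

$$2\sqrt{\mu\lambda}\,g[\mu,\lambda]=-\frac1\pi\int_{\mathbb R}\big(f(jt+j\omega)-f(0)\big)\frac{\sqrt\mu}{jt-\mu}\,\frac{\sqrt\lambda}{jt-\lambda}\,dt.$$

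Since $\int\mu/(t^2+\mu^2)\,dt=\pi$, this kernel factors with constant $2C$.

*The real part of the second term.* We have $\tanh u=\frac12\int\operatorname{sgn}(u-t)\operatorname{sech}^2t\,dt$. Thus $\mathbf\Theta=[\Theta(\mu_i,\lambda_k)]$ is an average of matrices $[\operatorname{sgn}(x_i-y_k-t)]$, almost all of which have no zero entries. Once the $y_k$ are sorted, each row of such a matrix is a row of $\mathbf\Sigma_N$ or the negative of one. The factorization in Lemma 2 then gives $\|\mathbf\Theta\|_m\le\gamma_N$.

By (8), $|g(\mu)-g(\lambda)|\le2C$ on $[0,\infty)$, so $\operatorname{Re}g$ stays within $C$ of a constant. Hence $[\operatorname{Re}g(\mu_i)-\operatorname{Re}g(\lambda_k)]$ has Schur multiplier norm at most $2C$. The real part contributes at most $2C\gamma_N$.

*The imaginary part of the second term.* Let $v=\operatorname{Im}g$. The harmonic function $\operatorname{Im}(zf'(z))$ is bounded by $C$ and vanishes on the positive axis. The maximum principle for bounded harmonic functions on each quadrant gives

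$$|\operatorname{Im}(zf'(z))|\le\tfrac2\pi C|\arg z|\le C|\operatorname{Im}z|/|z|.$$

Writing $f'=(zf')\bar z/|z|^2$, we obtain $|v'(\lambda)|\le2C|\omega|/(\lambda^2+\omega^2)$. Therefore $\int_0^\infty|v'|\le\pi C$. Also,

$$\Theta(\mu,\lambda)\big(v(\mu)-v(\lambda)\big)=|\Theta(\mu,\lambda)|\int_0^\infty v'(t)\,\frac{1-\operatorname{sgn}(\mu-t)\operatorname{sgn}(\lambda-t)}2\,dt.$$

The fraction has Schur multiplier norm at most one for each $t$. The function $1-\tanh|u|$ is even, is convex on $[0,\infty)$, and decreases there from one to zero. By Pólya's criterion it is the characteristic function of a probability measure, so $1-|\Theta|$ factors with constant one. Thus $|\Theta|$ has Schur multiplier norm at most two, and the imaginary part contributes at most $2\pi C$.

The three contributions add up to (16). ∎

## Appendix B: Proof of Proposition 2

By (3) and (5), it suffices to bound $\|Wg(D)W^{-1}-g(D)\|$ for $g=\tilde h(\lambda_i,\cdot)-\tilde h(\lambda_i,0)$. Condition (8) gives

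$$|\nu+\omega|\,|g(\nu)-g(\omega)|\le2C|\nu-\omega|,\qquad|g|\le2C.\tag{17}$$

We may assume that $\xi\in C_c^\infty$. Indeed, cutoff and mollification give $\xi_n\in C_c^\infty$ with $|\xi_n|\le\eta$ and $\xi_n\to\xi$ almost everywhere. If $\xi,\xi'\in L^2$, we can also arrange convergence of $\xi_n$ and $\xi_n'$ in $L^2$. The maps $\phi_n$ and their inverses converge locally uniformly. Together with (6), this implies that $W_n^{\pm1}\to W^{\pm1}$ strongly, so norm bounds pass to the limit.

Put $\rho=\sqrt{(1+\eta)/(1-\eta)}$ and $b=\ln(1+\xi)$. Then $|b|\le|\xi|/(1-\eta)$ and $|b'|\le|\xi'|/(1-\eta)$. For $0\le s\le1$, define

$$\phi_s(\tau)=\int_0^\tau e^{-sb(t)}dt,\qquad\psi_s=\phi_s^{-1},\qquad W_sx=x\circ\phi_s,\qquad\beta_s=-b\circ\psi_s.$$

We have $W_0=I$ and $W_1=W$, and every $W_s$ satisfies (6). For a bounded kernel $m$, a Schwartz function $\beta$ and $u,v\in L^2$, set

$$\mathcal B_m(\beta;u,v)=2\pi\iint m(\nu,\omega)\,\tilde\beta(\nu-\omega)\,\tilde u(\omega)\,\overline{\tilde v(\nu)}\,d\omega\,d\nu.$$

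Young's inequality shows that this integral converges absolutely and that

$$|\mathcal B_m(\beta;u,v)|\le\|m\|_\infty\|\tilde\beta\|_1\|u\|_2\|v\|_2.\tag{18}$$

**Lemma 3.** *Suppose that $g$ and $m_g(\nu,\omega)=\omega\,g[\nu,\omega]$ are bounded. Then*

$$\|Wg(D)W^{-1}-g(D)\|\le\rho\ \sup_{0\le s\le1}\ \sup_{\|u\|_2=\|v\|_2=1}|\mathcal B_{m_g}(\beta_s;u,v)|.$$

*Proof.* Take $x,y\in C_c^\infty$ of unit norm. Put $u_s=W_s^{-1}x=x\circ\psi_s$ and $v_s=W_s^*y=(y\circ\psi_s)\psi_s'$. These functions are smooth in $(s,\tau)$ and supported in a fixed compact set. By (6), $\|u_s\|_2\|v_s\|_2\le\rho$.

Let $\zeta_s=(\partial_s\phi_s)\circ\psi_s$, so that $\zeta_s(0)=0$ and $\zeta_s'=\beta_s$. Differentiating $\phi_s\circ\psi_s=\mathrm{id}$ gives $\partial_s\psi_s=-\zeta_s\psi_s'$. It follows that $\partial_su_s=-\zeta_su_s'$ and $\partial_sv_s=-(\zeta_sv_s)'$. An integration by parts yields

$$\frac d{ds}\langle g(D)u_s,v_s\rangle=\int\zeta_sP\,d\tau,\qquad P=(g(D)u_s')\,\overline{v_s}-u_s'\,\overline{g(D)^*v_s}.$$

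The function $P$ is integrable and compactly supported. By Plancherel's theorem,

$$\int e^{j\theta\tau}P\,d\tau=2\pi\int\big(g(\omega)-g(\omega+\theta)\big)\,j\omega\,\tilde u_s(\omega)\,\overline{\tilde v_s(\omega+\theta)}\,d\omega.$$

In particular, $\int P=0$. Insert $\zeta_s(\tau)=\int\tilde\beta_s(\theta)\frac{e^{j\theta\tau}-1}{j\theta}d\theta$. The fraction is bounded by $|\tau|$, so Fubini's theorem applies and gives

$$\frac d{ds}\langle W_sg(D)W_s^{-1}x,y\rangle=-\mathcal B_{m_g}(\beta_s;u_s,v_s).$$

Integration over $s$ completes the proof. ∎

### B.1 Smooth Warps

Since $2|\omega|\le|\nu+\omega|+|\nu-\omega|$, the bounds (17) imply $|m_g|\le3C$. For any $a>0$, Cauchy–Schwarz with the weight $a^2+\theta^2$ gives $\|\tilde\beta\|_1^2\le(a^2\|\beta\|_2^2+\|\beta'\|_2^2)/(2a)$. Optimizing over $a$ gives Carlson's inequality,

$$\|\tilde\beta\|_1\le\sqrt{\|\beta\|_2\|\beta'\|_2}.\tag{19}$$

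We have $\beta_s=-W_s^{-1}b$ and $\beta_s'=-W_s^*b'$, so $\|\beta_s\|_2\|\beta_s'\|_2\le\rho\|b\|_2\|b'\|_2$. Lemma 3, (18) and (19) now give

$$\|Wg(D)W^{-1}-g(D)\|\le\frac{3\rho^{3/2}}{1-\eta}\,C\sqrt{\|\xi\|_2\|\xi'\|_2}.$$

The fraction is less than $3.9$ for $\eta\le1/10$. This proves the first bound in (10).

### B.2 Rough Warps

Let $\|m\|_*$ be the least constant for which $|\mathcal B_m(\beta;u,v)|\le\|m\|_*\|\beta\|_\infty\|u\|_2\|v\|_2$ always holds. We use three facts.

1. We have $\|1\|_*=1$, because $\mathcal B_1(\beta;u,v)=\langle\beta u,v\rangle$.
2. If $k$ factors with constant $A$, then $\|km\|_*\le A\|m\|_*$. To see this, write $\mathcal B_{km}(\beta;u,v)=\int\mathcal B_m(\beta;b_t(D)u,\bar a_t(D)v)\,\varrho(dt)$ and apply Cauchy–Schwarz and Plancherel.
3. If $m$ is smooth on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree zero, then $\|m\|_*<\infty$. This is the $L^\infty\times L^2\to L^2$ case of the Coifman–Meyer multiplier theorem (Coifman and Meyer, 1978; Muscalu and Schlag, 2013, Chapter 2).

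We first smooth the response on a logarithmic scale. Let $G(x)$ be either $g(e^x)$ or $g(-e^x)$. By (17), $G$ is $C$-Lipschitz and bounded by $2C$. Let $G_k$ be its convolution with the centered Gaussian density of standard deviation $2^{-k}$. This is an entire function. An imaginary shift of size at most $2^{-k}$ preserves the integral of the Gaussian and multiplies its modulus by at most $e^{1/2}$. Hence

$$|G_k(x+jy)-G(x)|\le2C2^{-k}\qquad(|y|\le2^{-k}).\tag{20}$$

If an entire function $F$ is bounded by $A$ on the strip $|\operatorname{Im}z|\le d$, then for real $x,y$,

$$F[x,y]=\frac1{2\pi j}\int\frac{F(z)\,dz}{(z-x)(z-y)},$$

with integration over the boundary of the strip. Since $\int|z-x|^{-2}|dz|=2\pi/d$, this kernel factors with constant $A/d$. By (20), we may apply this to $G_0$ with $(A,d)=(4C,1)$, and to $G_k-G_{k-1}$ with $(A,d)=(6C2^{-k},2^{-k})$. Thus $G_n[x,y]$ is a sum of kernels whose factorization constants total at most $(4+6n)C$.

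Define $g_n(\pm e^x)=G_n(x)$, using the appropriate $G$ on each half-line. Then $|g_n|\le2C$ and $\|g_n-g\|_\infty\le2C2^{-n}$. Fix $\chi\in C_c^\infty((1/2,2))$ equal to one near $1$, and split

$$m_{g_n}=m_0(\nu,\omega)\big(g_n(\nu)-g_n(\omega)\big)+\chi(\nu/\omega)\,m_{g_n},\qquad m_0=\big(1-\chi(\nu/\omega)\big)\frac\omega{\nu-\omega}.$$

The fixed symbol $m_0$ satisfies the hypotheses of fact 3. By fact 2, the first term has $\|\cdot\|_*$-norm at most $4C\|m_0\|_*$.

The second term vanishes unless $\nu$ and $\omega$ have the same sign. For $(\nu,\omega)=\pm(e^x,e^y)$, it equals

$$q(x-y)\,G_n[x,y],\qquad q(u)=\chi(e^u)\frac u{e^u-1}.$$

Since $q\in C_c^\infty$, the kernel $q(x-y)$ factors with constant $\|\tilde q\|_1$. Facts 1 and 2 bound the $\|\cdot\|_*$-norm of the second term by $2\|\tilde q\|_1(4+6n)C$.

Consequently, $m_{g_n}$ is bounded, and $\|m_{g_n}\|_*\le K_1C(n+1)$ for an absolute constant $K_1$. Apply Lemma 3 to $g_n$, using $\|\beta_s\|_\infty\le\eta/(1-\eta)$, and apply (6) to $g-g_n$. This gives

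$$\|Wg(D)W^{-1}-g(D)\|\le\frac{\rho K_1C(n+1)\eta}{1-\eta}+2(1+\rho)C2^{-n}.$$

The choice $n=\lceil\log_2(1/\eta)\rceil$ proves the second bound in (10). ∎

## Appendix C: Proofs of Theorems 1 and 2

Filters and pointwise activations are equivariant to relabeling, so we may take $\mathbf P_0=\mathbf I$. Theorem 1 follows by inserting $\mathbf H(\hat{\mathbf S},\mathcal L)$ and applying the two propositions.

For Theorem 2, Proposition 1 gives $B\le1+\Delta_s$. Consider two cascades $T_L\circ\dots\circ T_1$ and $T'_L\circ\dots\circ T'_1$, and let $\mathcal X_\ell$ be the intermediate outputs of the first. Replacing one layer at a time bounds the difference of the final outputs by

$$\sum_{\ell=1}^L\operatorname{Lip}(T'_L\circ\dots\circ T'_{\ell+1})\,\big\|T'_\ell(\mathcal X_{\ell-1})-T_\ell(\mathcal X_{\ell-1})\big\|_F.\tag{21}$$

Let $\|\mathcal X_0\|_F=1$. First compare the networks on $(\mathbf S,\mathcal L)$ and $(\hat{\mathbf S},\mathcal L)$. Here $\|\mathcal X_{\ell-1}\|_F\le1$, so the $\ell$th term of (21) is at most $B^{L-\ell}\Delta_s$.

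Next compare the networks on $(\hat{\mathbf S},\mathcal L)$ and $(\hat{\mathbf S},\hat{\mathcal L})$. Since $\sigma$ commutes with $W$, equation (5) gives $T'_\ell=W\circ T_\ell\circ W^{-1}$. The inner factors cancel in a composition. By (6), the Lipschitz constant in (21) is thus at most $\sqrt{11/9}\,B^{L-\ell}\le\frac{10}9B^{L-\ell}$. As $\|\mathcal X_{\ell-1}\|_F\le B^{\ell-1}$, each term is at most $\frac{10}9B^{L-1}\Delta_\tau$.

Adding the two comparisons proves (11). Substituting (7), (9), (10) and $B=1+\mathcal O(\epsilon_s)$ gives (12). ∎

## Appendix D: Proof of Theorem 3

With the identity activation, the network is the filter with response $\tilde h^L$. All filters below map real signals to real signals, so the operator norms are the same over $\mathbb R$ and $\mathbb C$. We need two lemmas.

**Lemma 4.** *Let $f$ be holomorphic near the closed right half-plane, with $|f|\le A$ and $|zf'(z)|\le A'$ on that half-plane. Then $f(\lambda+j\omega)$ is integral Lipschitz on $[0,\infty)$ with constant $A+\pi A'/2$.*

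*Proof.* By continuity, it suffices to consider distinct nonzero points $z,w$. Put $u=\log z-\log w$, so that $|\operatorname{Im}u|\le\pi$. Integration in logarithmic coordinates gives $|f(z)-f(w)|\le\min\{2A,A'|u|\}$. Also, $|z-w|=2\sqrt{|zw|}\,|\sinh(u/2)|\ge\frac2\pi\sqrt{|zw|}\,|u|$. Hence

$$|z+w|\le|z-w|+2\sqrt{|zw|}\le(1+\pi/|u|)\,|z-w|.$$

Multiplying the two bounds gives $|z+w|\,|f(z)-f(w)|\le(2A+\pi A')|z-w|$. ∎

**Lemma 5.** *Let $\xi$ have compact support, let $T=g(D)$ be bounded, and put $\hat T=WTW^{-1}$. Then $\|T-e^{-s\mathcal L}\hat T\|\ge\frac12\|T-\hat T\|$ for every $s$.*

*Proof.* Write $U_r=e^{-r\mathcal L}$. Far to the right, $\phi$ is a translation. Thus $\langle U_s\hat TU_rx,U_ry\rangle=\langle U_sTx,y\rangle$ for compactly supported $x,y$ and large $r$. It follows that $\|T-U_sT\|\le\|T-U_s\hat T\|$. Therefore $\|T-\hat T\|=\|U_sT-U_s\hat T\|\le2\|T-U_s\hat T\|$. ∎

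### D.1 Graph Perturbations

*The filter.* For a small $a>0$, put $b=e^{N\pi/a}$ and

$$\psi(z)=\log\frac{z+b}{z+1}=\int_0^\infty\frac{e^{-t}-e^{-bt}}t\,e^{-tz}\,dt.$$

The density is real and integrable. The power series of the cosine therefore shows that $\cos(a\psi)$ is the Laplace transform of a finite real measure. On the closed right half-plane, $|\operatorname{Im}\psi|\le\pi/2$, $|\psi'|\le1$ and $|z\psi'|\le1$. By Lemma 4, $\cos(a\psi)$ is integral Lipschitz with constant $C_a=(1+\pi a/2)\cosh(\pi a/2)$, and it is also bounded by $C_a$. Thus

$$f=1-C+\frac C{C_a}\cos(a\psi)$$

is an admissible diffusion filter. Put $F=f^L$.

*The graph.* Define $\lambda_1>\dots>\lambda_N=0$ by $a\psi(\lambda_m)=m\pi$. Since $|z\psi'|\le1$, we have $\lambda_m\ge e^{\pi/a}\lambda_{m+1}$. We realize this spectrum on a weighted complete graph, as in Forrow et al. (2018).

Let $\mathbf\Pi_k$ be $1/k$ times the Laplacian of the complete graph on the first $k$ nodes. These matrices are nested orthogonal projections of ranks $k-1$. Hence

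$$\mathbf S=\sum_{m=1}^{N-1}(\lambda_m-\lambda_{m+1})\,\mathbf\Pi_{m+1}$$

is a Laplacian with eigenvalues $\lambda_1,\dots,\lambda_N$, and all its edge weights are positive.

*The perturbation.* Let $n=\lfloor(N-1)/2\rfloor$ and take $\mathbf Q$ from Lemma 2. Order the first $2n$ eigenvectors as $\mathbf v_2,\mathbf v_4,\dots,\mathbf v_{2n},\mathbf v_1,\mathbf v_3,\dots,\mathbf v_{2n-1}$. In this basis, set

$$\mathbf Z=\begin{pmatrix}\mathbf I&\mathbf 0\\\mathbf 0&-\mathbf I\end{pmatrix},\qquad\mathbf Y=\begin{pmatrix}\mathbf 0&\mathbf Q\\\mathbf Q^T&\mathbf 0\end{pmatrix},\qquad\mathbf E_*=\cos(2\theta)\,\mathbf Z+\sin(2\theta)\,\mathbf Y,$$

where $\sin2\theta=d$ and $0<\theta\le\pi/4$. Extend these matrices by zero on the remaining eigenvectors.

We have $\mathbf E_*=e^{\theta\mathbf{YZ}}\mathbf Ze^{-\theta\mathbf{YZ}}$, where $e^{\theta\mathbf{YZ}}$ is orthogonal and within $\theta$ of the identity. So $\|\mathbf E_*\|=1$ and $\delta\le(1+\theta)^2-1\le3d$. Since $\mathbf S$ has simple spectrum, every matrix commuting with it is diagonal in this basis. Therefore $\delta_*=d$. Finally, $\mathbf E_*\mathbf 1=\mathbf 0$ implies $\hat{\mathbf S}\mathbf 1=\mathbf 0$. The off-diagonal entries of $\hat{\mathbf S}$ stay negative for small $\epsilon_s$, so it is a graph Laplacian.

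*The distance.* The responses are continuous in $\omega$, and translations act trivially at $\omega=0$. Hence

$$\mathfrak D\ge\min_{\mathbf P}\|\mathbf PF(\mathbf S)\mathbf P^T-F(\hat{\mathbf S})\|.$$

If $\mathbf PF(\mathbf S)\mathbf P^T\ne F(\mathbf S)$, the norm stays bounded away from zero as $\epsilon_s\to0$. For small $\epsilon_s$, the minimum therefore equals $\|F(\mathbf S)-F(\hat{\mathbf S})\|$.

By the Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3), the derivative of $F$ at $\mathbf S$ is entrywise multiplication by $F[\lambda_i,\lambda_k]$ in the eigenbasis. Thus the upper right block of $(F(\hat{\mathbf S})-F(\mathbf S))/\epsilon_s$ converges to the matrix with entries

$$d\,\frac{\lambda_{2i}+\lambda_{2k-1}}{\lambda_{2i}-\lambda_{2k-1}}\big(F(\lambda_{2i})-F(\lambda_{2k-1})\big)Q_{ik}.$$

As $a\to0$, we have $C_a\to1$, and this matrix tends to $-d\,(1-(1-2C)^L)\,\mathbf\Sigma_n\odot\mathbf Q$. Moreover,

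$$1-(1-2C)^L\ge2CL-2C^2L(L-1)>2CL(1-CL).$$

Fixing a sufficiently small $a$ and applying Lemma 2 proves (a). ∎

### D.2 Smooth Warps

In (b) and (c), we use inputs that are constant across the nodes. They are fixed by permutations and lie in the kernel of $\mathbf S$. By Lemma 5,

$$\mathfrak D\ge\tfrac12\|T-WTW^{-1}\|,\qquad T=\tilde h(0,D)^L,\tag{22}$$

whenever $\xi$ has compact support.

Let $p(z)=(1-e^{-z})/z$. On the right half-plane, $|p|\le1$ and $|zp'|=|e^{-z}-p|\le2$. Since $1+\pi<5$, Lemma 4 shows that $f=1-C/5+Cp/5$ is an admissible diffusion filter. The impulse response of $F=f^L$ is supported in $[0,L]$.

Choose $\xi_0\in C_c^\infty$ with $0\le\xi_0\le1$, $\xi_0=1$ near zero and $\|\xi_0\|_2\le\kappa$. Put $\eta=\epsilon_\tau^{3/2}$ and $\xi(\tau)=\eta\,\xi_0(\epsilon_\tau\tau)$. Then $\|\xi^{(m)}\|_2=\epsilon_\tau^{m+1}\|\xi_0^{(m)}\|_2$, as required.

Fix $x\in C_c^\infty$. As $\epsilon_\tau\to0$, the interval around zero on which $\xi=\eta$ expands to the whole line. So for small $\epsilon_\tau$ and all $0\le t\le L$,

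$$We^{-t\mathcal L}W^{-1}x(\tau)=x\big(\phi^{-1}(\phi(\tau)-t)\big)=x\big(\tau-(1+\eta)t\big).$$

The Fourier transform of $(WTW^{-1}-T)x$ is then $\big(F(j(1+\eta)\omega)-F(j\omega)\big)\tilde x(\omega)$. Divide by $\eta$ and use dominated convergence, which applies because $zF'(z)$ is bounded. Taking the supremum over $x$ of unit norm and then evaluating at $\omega=2\pi$ gives

$$\liminf_{\epsilon_\tau\to0}\frac{\|WTW^{-1}-T\|}\eta\ge\sup_\omega|\omega F'(j\omega)|\ge\frac{CL}5\Big(1-\frac C5\Big)^{L-1}\ge\frac{9CL}{50}.$$

Together with (22), this proves (b). ∎

### D.3 Rough Warps

We construct a train of pulses whose power spectrum is a Riesz product. The warp displaces the pulses on many scales at once, and the effects of these scales add up.

*Step 1: a trigonometric estimate.* Let $M=49$ and $n=48r$ for an integer $r\ge1$. For periodic functions, $\|\cdot\|_1$ denotes the mean absolute value. Put

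$$R_k(\omega)=\prod_{i=1}^k(1+\cos M^i\omega),\qquad d_k=R_{k-1}\cos M^k\omega,$$

with $R_0=1$. Consider any product of trigonometric polynomials of degree at most two in distinct variables $M^i\omega$. Its mean is the product of the means, because $\sum_im_iM^i\ne0$ for integers $|m_i|\le2$ that are not all zero. In particular, $\|d_k\|_1\ge\|R_{k-1}\cos^2M^k\omega\|_1=1/2$.

The inequality $\sqrt{1+t}\le1+t/2-t^2/12$ holds on $[-1,1]$. For $i<k$, it gives

$$\big\|\min\{|d_i|,|d_k|\}\big\|_1\le\Big\|R_{i-1}\prod_{l=i}^{k-1}\sqrt{1+\cos M^l\omega}\,\Big\|_1\le(23/24)^{k-i}.$$

Let $e_i$ be independent uniform signs for $i\in\mathcal I=\{48,96,\dots,48r\}$, and let $e_i=0$ otherwise. Pointwise, with all indices in $\mathcal I$,

$$\mathbb E\Big|\sum_ie_id_i\Big|\ge\max_i|d_i|\ge\sum_i|d_i|-\sum_{i<k}\min\{|d_i|,|d_k|\}.$$

Since $(23/24)^{48}<1/7$, we can fix the signs so that

$$\Big\|\sum_ie_id_i\Big\|_1\ge\frac r2-\frac r6=\frac r3.\tag{23}$$

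For $i\le k$, put

$$P_{i,k}=-M^i\sin(M^i\omega)\prod_{l\le k,\ l\ne i}(1+\cos M^l\omega).$$

This polynomial has mean zero and satisfies $\|P_{i,k}\|_1\le M^i$. Let $A_i$ be the antiderivative of $P_{i,n}$ with mean zero. Telescoping gives

$$(A_i-d_i)'=\sum_{k=i+1}^nP_{i,k-1}\cos M^k\omega-\sum_{l<i}P_{l,i-1}\cos M^i\omega.\tag{24}$$

We use a form of Bohr's inequality. If all frequencies of a trigonometric polynomial $P$ have modulus at least $\Omega$, then its mean-zero antiderivative has norm at most $2\|P\|_1/\Omega$. To see this, let $q(\theta)=\theta$ for $|\theta|\le1$ and $q(\theta)=1/\theta$ otherwise. The antiderivative equals $(j\Omega)^{-1}\int\tilde q(t)P(\omega+t/\Omega)\,dt$, and (19) gives $\int|\tilde q|\le\sqrt{8/3}<2$.

All frequencies of $P_{l,k-1}\cos M^k\omega$ have modulus at least $M^k/2$. Hence (24) yields $\|A_i-d_i\|_1\le8/(M-1)=1/6$. By (23), the function $A=\sum_ie_iA_i$ satisfies

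$$\|A\|_1\ge r/6.\tag{25}$$

*Step 2: the signal and the warp.* For $a\in\{0,1\}^n$, put $c_a=\sum_ia_iM^i$ and $z_a=\sum_ie_ia_iM^i$. Let $z$ equal $z_a$ on $[c_a,c_a+1/4]$. Extend it linearly between these intervals and by constants outside their convex hull. If $k$ is the largest index at which $a$ and $a'$ differ, the two intervals are at least $\frac23M^k$ apart, while $|z_a-z_{a'}|\le\frac43M^k$. Thus $z$ is $2$-Lipschitz.

Put $t=\eta/3$ and $\phi(\tau)=\tau+tz(\tau)$. For $\eta\le1/10$, the error $\xi=1/\phi'-1$ has compact support and satisfies $|\xi|\le\eta$. Consider the unit-norm signal

$$x=2^{1-n/2}\sum_a1_{[c_a,\,c_a+1/4]}.$$

On each pulse, $\phi$ is a translation. Therefore $W^{-1}x=W^*x$, and this is the same train of pulses with $c_a$ replaced by $c_a+tz_a$. By Plancherel's theorem, every bounded $g$ satisfies

$$\big\langle(Wg(D)W^{-1}-g(D))x,x\big\rangle=\int g(\omega)\,w(\omega)\big(R(t,\omega)-R(0,\omega)\big)\,d\omega,\tag{26}$$

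where

$$w(\omega)=\frac{8\sin^2(\omega/8)}{\pi\omega^2},\qquad R(t,\omega)=\prod_{i=1}^n\big(1+\cos((1+te_i)M^i\omega)\big).$$

We have $\partial_tR(0,\omega)=\omega A'(\omega)$. On $[2\pi,4\pi]$, we also have $|\partial_t^2R|\le2^n(6\pi M^n)^2$. Choose $r$ to be the largest integer with $(2M^2)^{48r}\le1/\eta$. For small $\eta$, it is at least an absolute constant times $\ln(1/\eta)$. Taylor's theorem gives

$$R(t,\omega)-R(0,\omega)=t\omega A'(\omega)+\mathcal O(\eta)\qquad(2\pi\le\omega\le4\pi),\tag{27}$$

with an absolute implied constant.

*Step 3: the filter.* Let $\bar s$ be the mean of $\operatorname{sgn}A$, and put $p(\omega)=\int_{2\pi}^\omega(\bar s-\operatorname{sgn}A)$ on $[2\pi,4\pi]$. This function is $2$-Lipschitz and vanishes at both endpoints. Since $A$ has mean zero, integration by parts gives $\int_{2\pi}^{4\pi}pA'=2\pi\|A\|_1$. Define

$$g(\omega)=\frac{c_0\,p(|\omega|)}{|\omega|\,w(\omega)}\quad\text{for }2\pi\le|\omega|\le4\pi,\qquad g(\omega)=0\quad\text{otherwise.}$$

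The function $w$ is smooth and positive on $[2\pi,4\pi]$. We can therefore fix an absolute $c_0>0$ for which $g$ is Lipschitz with constant $1/(5\pi)$. Then $|g|\le1/5$. Combining (25), (26) and (27), we obtain

$$\|Wg(D)W^{-1}-g(D)\|\ge4\pi c_0t\,\frac r6-\mathcal O(\eta)\ge c_1\eta\ln(1/\eta)\tag{28}$$

for all $\eta\le\eta_0$, where $c_1,\eta_0>0$ are absolute.

The radial response $g(\|\mathbf w\|)$ is integral Lipschitz with constant one. Indeed, if its values at $\mathbf w_1$ and $\mathbf w_2$ differ, one of the two points has norm at most $4\pi$. Then $\|\mathbf w_1+\mathbf w_2\|\le8\pi+\|\mathbf w_1-\mathbf w_2\|$, and the left side of (8) is at most $(\frac85+\frac25)\|\mathbf w_1-\mathbf w_2\|$.

Finally, put $\alpha=CL/2\le1/4$ and

$$\tilde h(\mathbf w)=\big(1-\alpha+\alpha\,g(\|\mathbf w\|)\big)^{1/L}.$$

The base lies in $[1/2,1]$, where the $L$th root is $(2/L)$-Lipschitz. Thus $\tilde h$ is Lipschitz, bounded by one, and integral Lipschitz with constant $2\alpha/L=C$. The operator in (22) is $T=(1-\alpha)I+\alpha g(D)$. By (28), $\mathfrak D\ge\frac14c_1CL\,\eta\ln(1/\eta)$, which proves (c). ∎
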